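# A Short Proof of the Convergence Rate of the Adaptive Stochastic Gradient Algorithm for Black-Box Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box multi-objective optimization seeks a compromise among several objectives when only their values are available. Ye, Lyu, Wang, Zhang and Tsang (2024) proposed the ASMG algorithm for this problem, and their main theorem gives it the rate $\mathcal O(\log T/T)$ in the convex case. In this paper, we prove that theorem by adding three elementary inequalities. The argument needs no smoothness and no variance analysis of the adaptive weights. It also improves the dependence on the momentum coefficient from $\gamma$ to $\gamma^2$ and removes the dependence on the number of objectives. The printed hypotheses cannot all hold at once, so we work under weaker ones that can. Under these hypotheses, our dependence on the step size is sharp.

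## 1 Introduction

Many learning tasks involve several losses that share one parameter. They lead to the multi-objective optimization (MOO) problem

$$\min_{x\in\mathbb R^d}\ \big(F_1(x),\dots,F_m(x)\big). \tag{1}$$

When gradients are available, one can descend along a convex combination of them (Désidéri, 2012). The ASMG algorithm of Ye et al. (2024) carries this idea over to function queries. It maintains a Gaussian search distribution, estimates one gradient per objective, and combines the estimates with weights computed from the same samples.

The main guarantee for ASMG is Theorem 4.4 of that paper. For step size $\beta$ and momentum coefficient $\gamma$, it bounds an average weighted gap by $\mathcal O(\frac1{\beta T}+\frac{\log T}T+\gamma)$. Its proof rests on six technical lemmas, one of which imports three more from Zhou et al. (2022). Much of that work controls the correlation between the weights and the gradient estimates.

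We shorten the argument with one observation. In the norm defined by the current covariance, a single random variable bounds all $m$ gradient estimates. It therefore bounds every convex combination of them, however the weights depend on the samples.

The printed hypotheses are inconsistent, so the theorem also has a trivial proof by contradiction, which says nothing about convergence. We instead analyze ASMG with two safeguards that *enforce* the bounds that Ye et al. *assume* along the trajectory. Under their hypotheses, the safeguards never act.

This work makes three contributions. (i) We give a short, self-contained proof of the convex theorem. It includes the case $\xi=0$ of the lower bound on the covariance gradient, which the original statement allows although its proof divides by $\xi$. (ii) We obtain the bound $\mathcal O(\frac{\log(2+\beta T)}{\beta T}+\gamma^2)$, which implies the printed one for every fixed step size. A matching lower bound shows that the printed form, if read as uniform when $\beta\to0$, holds only vacuously. (iii) We show that the companion non-convex theorem also holds only vacuously.

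**Notation and Symbols.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The probability simplex in $\mathbb R^m$ is $\Delta^{m-1}$. A function $f$ is $c$-strongly convex on a convex set, with $c>0$, if $f-\frac c2\|\cdot\|^2$ is convex there. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on all samples drawn before iteration $t$.

## 2 Background

### 2.1 Multi-Objective Optimization

A point is Pareto optimal for problem (1) if no other point is at least as good in every objective and better in one. The theorem of Ye et al. compares the iterates with a fixed Pareto optimal point $\mu^*$, using the weights chosen by the algorithm. Our argument works for any fixed comparison point.

### 2.2 Stochastic Gradient Approximation

For $\Sigma\succeq0$ and $z\sim\mathcal N(0,I)$, the smoothed objectives are

$$J_i(\mu,\Sigma)=\mathbb E\,F_i(\mu+\Sigma^{1/2}z),\qquad\text{so that}\quad J_i(\cdot,0)=F_i .$$

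Suppose that $F_i$ is Lipschitz and $\Sigma\succ0$. Differentiating the Gaussian density and using $\mathbb Ez=0$ gives the standard identity (Wierstra et al., 2014)

$$\nabla_\mu J_i(\mu,\Sigma)=\mathbb E\Big[\Sigma^{-1/2}z\,\big(F_i(\mu+\Sigma^{1/2}z)-F_i(\mu)\big)\Big]. \tag{2}$$

## 3 Methodology

In this section, we state the iteration to be analyzed. The state consists of a mean $\mu_t$ and a covariance $\Sigma_t=\mathrm{diag}(\sigma_{t,1},\dots,\sigma_{t,d})$, with inverse $P_t=\Sigma_t^{-1}$. From samples $x_j=\mu_t+\Sigma_t^{1/2}z_j$, ASMG forms vectors $\hat g_i^t$ and diagonal matrices $\hat G_i^t$ by

$$\hat g_i^t=\frac1N\sum_{j=1}^N\Sigma_t^{-1/2}z_j\big(F_i(x_j)-F_i(\mu_t)\big), \tag{3}$$

$$(\hat G_i^t)_{kk}=\frac1{2N\sigma_{t,k}}\sum_{j=1}^N(z_{jk}^2-1)\big(F_i(x_j)-F_i(\mu_t)\big). \tag{4}$$

Fix a closed convex set $K$ and numbers $0\le\xi\le b$. The map $\mathrm{clip}$ moves each diagonal entry of a diagonal matrix to the nearest point of $[\xi,b]$.

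> **Algorithm 1: ASMG with safeguards**
>
> **Require:** deterministic $\mu_0\in K$, diagonal $\Sigma_0\succ0$, initial weights $\lambda^{-1}\in\Delta^{m-1}$, $\beta>0$, and $\gamma_t\in[0,1]$.
>
> For $t=0,\dots,T-1$:
> 1. Draw independent $z_1,\dots,z_N\sim\mathcal N(0,I)$ and compute (3) and (4).
> 2. Choose $\tilde\lambda^t\in\Delta^{m-1}$ as any measurable function of the samples drawn so far.
> 3. Set $\lambda^t=(1-\gamma_t)\lambda^{t-1}+\gamma_t\tilde\lambda^t$.
> 4. Set $g_t=\sum_i\lambda_i^t\hat g_i^t$ and $G_t=\sum_i\lambda_i^t\,\mathrm{clip}(\hat G_i^t)$.
> 5. Let $\mu_{t+1}$ be the projection of $\mu_t-\beta\Sigma_tg_t$ onto $K$ in the norm $\|\cdot\|_{P_t}$.
> 6. Set $P_{t+1}=P_t+2\beta G_t$.

The original ASMG omits the clipping and the projection. It obtains $\tilde\lambda^t$ from a quadratic program, whose form plays no role below.

## 4 Convergence Analysis

This section states the results, and Appendix B proves them. The quantity of interest is

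$$\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E A_t,\qquad A_t=\sum_{i=1}^m\lambda_i^t\big(J_i(\mu_{t+1},\Sigma_t)-J_i(\mu^*,0)\big).$$

**Assumption 4.1.** The set $K$ contains $\mu^*$ and lies within distance $D$ of it. Moreover, $\Sigma_0\preceq RI$, $\beta\le1/L$ and $b=c/4$, and the following hold for each $i$.

(a) $|J_i(\mu,\Sigma)-J_i(\mu',\Sigma')|\le H(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F)$ for all $\mu,\mu'$ and all $\Sigma,\Sigma'\succeq0$.

(b) For $0\preceq\Sigma\preceq RI$, the function $J_i(\cdot,\Sigma)$ is $c$-strongly convex on $K_+=\{x:\mathrm{dist}(x,K)\le2\sqrt R\}$.

Here $L$ is only a number that limits the step size. Implied constants may depend on $c,H,L,R,D,d,N,\xi$ and $p:=\max(\|P_0\|,c/2)$. They do not depend on $T,\beta,\gamma$ or $m$ unless we say so.

We begin with the size of the covariance. For $\xi>0$, the next result is immediate from step 6.

**Theorem 4.2.** *Under Assumption 4.1, we have $\Sigma_t\preceq RI$ and $\|P_t\|\le p(1+\beta t)$. If $\xi>0$, or if $\gamma_t\le\frac12$ for all $t\ge1$, then there is a constant $C$ such that*

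$$\mathbb E\,\mathrm{tr}\,\Sigma_t\le\frac{C}{1+\beta t}. \tag{5}$$

### 4.1 Convex Cases

**Theorem 4.3.** *Suppose that Assumption 4.1 holds, $T\ge2$, and $\gamma_t\le\gamma\le1$ for all $t\ge1$. Then Algorithm 1 satisfies*

$$\mathcal R_T=\mathcal O\Big(\frac{\log(2+\beta T)}{\beta T}+\gamma^2\Big). \tag{6}$$

*If $J_i(\mu^*,0)$ is replaced by $J_i(\mu^*,\Sigma_t)$ in $A_t$, the bound becomes $\mathcal O(\frac1{\beta T}+\frac{\log T}T+\gamma^2)$.*

In the proof, strong convexity supplies the term $-\frac c2\|\mu_t-\mu^*\|^2$. Half of it pays for the growth of $P_t$, and the other half pays for the bias caused by the weights. What remains either telescopes or is controlled by $\mathrm{tr}\,\Sigma_t$.

**Corollary 4.4** (Theorem 4.4 of Ye et al., 2024)**.** *Let each $F_i$ be convex. Let each $J_i$ be $H$-Lipschitz and $L$-smooth on $\mathbb R^d\times\{\Sigma\succeq0\}$, and $c$-strongly convex in $\mu$. Run the original ASMG with $\Sigma_0\preceq RI$, $\beta\le1/L$ and $\gamma_t=\gamma$ for $t\ge1$. Suppose that, almost surely, $\xi I\preceq\hat G_i^t\preceq\frac c4I$ and $\|\mu_t-\mu^*\|\le D$ for all $i$ and $t$, where $\xi\ge0$ and $\mu^*$ is Pareto optimal. Then*

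$$\mathcal R_T=\mathcal O\Big(\frac1{\beta T}+\frac{\log T}T+\gamma\Big). \tag{7}$$

For convex $F_i$, Jensen's inequality gives $F_i(\mu)\le J_i(\mu,\Sigma)$. The same bounds therefore hold for the average of $\mathbb E\sum_i\lambda_i^t(F_i(\mu_{t+1})-F_i(\mu^*))$. For fixed $\beta$, the rate $\mathcal O(\log T/T)$ now needs only $\gamma=\mathcal O(T^{-1/2})$, rather than $\gamma=\mathcal O(T^{-1})$.

The bound (7) has two readings. If $\beta$ is fixed or bounded away from zero, as in the rate that Ye et al. deduce, then (7) follows directly from (6). If the constant must be uniform as $\beta\to0$, the corollary is still true, but only because its hypotheses are inconsistent. The next result shows that our hypotheses can be met and that the uniform reading then fails.

**Proposition 4.5.** *Let $F_i(x)=\sqrt{1+\|x-a_i\|^2}$, let $K$ be compact, and let $R>0$. Then the $J_i$ have Lipschitz gradients, and conditions (a) and (b) hold for some $H,c>0$. If all $a_i$ equal $\mu^*$, then under Assumption 4.1,*

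$$\mathcal R_T=\Omega\Big(\frac{\log(1+\beta T)}{\beta T}\Big).$$

For $\beta=T^{-1/2}$ and $\gamma=T^{-1}$, this exceeds (7) by a factor of order $\log T$. The discrepancy arises in Eq. (73) of Ye et al., where the term $H\|\Sigma_t\|_F$ receives a factor $\beta_t^2$ although the inequality was multiplied by $\beta_t$.

### 4.2 Non-Convex Cases

Theorem 4.6 of Ye et al. concerns bounded, Lipschitz and smooth $J_i$. It assumes $\xi I\preceq\hat G_i^t\preceq bI$ with $\xi>0$. For $\beta=T^{-1/2}$ and $\gamma=T^{-1}$, its conclusion reads

$$\mathcal S_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\Big\|\sum_i\lambda_i^t\nabla_\mu J_i(\mu_t,\Sigma_t)\Big\|^2=\mathcal O(T^{-1/2}).$$

The estimator (4) is continuous in the samples and vanishes when all $z_j=0$. Hence $\hat G_i^0\succeq\xi I$ fails with positive probability, and that theorem is vacuously true. In contrast to the convex case, enforcing the hypothesis does not recover the rate.

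**Proposition 4.6.** *Run Algorithm 1 with $d=1$, $K=\mathbb R$, every $F_i=\sin$, $\mu_0=0$, $\Sigma_0=1$, $b\ge\xi=4$ and $\beta=T^{-1/2}$. Then the $J_i$ are bounded, Lipschitz and smooth, but $\mathcal S_T=\Omega(T^{-1/4})$ as $T\to\infty$.*

## 5 Related Works

The only earlier proof of Corollary 4.4 known to us is that of Ye et al. (2024). We keep their potential, the squared distance to $\mu^*$ in the inverse covariance norm. Paying for the growth of such a norm with strong convexity goes back to Hazan et al. (2007). We dispense with their smoothness inequality, joint convexity in $(\mu,\Sigma^{1/2})$, the Euclidean variance bound for $\hat g_i^t$, the variance bound for $\lambda^t$, and the three imported correlation inequalities.

The closest single-objective result is that of Lyu & Tsang (2021). They allow any covariance gradient estimate between two positive multiples of $I$, and so does our proof when $\xi>0$. Their explicit bound contains a term of order $\log T/(\beta T)$, which is consistent with (6). Moment bounds for Gaussian difference estimators, of the kind used in (8) below, come from Nesterov & Spokoiny (2017) and Lyu & Tsang. A recent preprint (arXiv:2612.39859) treats a different single-objective scheme, with entropy regularization and Euclidean projected steps.

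Averaging the weights to reduce their bias is due to Zhou et al. (2022). Absorbing a bias by Young's inequality is standard for biased stochastic gradients (see, e.g., Ajalloeian & Stich, 2020). The conflict between bounded gradients and global strong convexity is well known (Nguyen et al., 2018). Projections of Gaussian parameters are used by Ye & Zhang (2019) and Sun et al. (2025). The reflection $z\mapsto-z$ in Lemma A.1 is the idea of antithetic sampling, which Ye & Zhang apply to the covariance gradient.

## 6 Conclusion

The convex guarantee for ASMG follows from one common bound on the gradient estimates and one telescoping sum. This argument applies to a safeguarded iteration under hypotheses that can be met, and it gives the sharp dependence on the step size. It does not establish convergence of the iteration without safeguards, for which the assumed bounds on $\hat G_i^t$ fail.

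# Appendix

## A Technical Lemma

The proofs of Theorems 4.2 and 4.3 need the following lemma only when $\xi=0$. It is proved in Appendix C.

**Lemma A.1.** *Under Assumption 4.1, there is $\rho=\rho(d,N)>0$ such that $\mathbb P_t\big((\hat G_i^t)_{kk}\ge c/2\big)\ge\rho$ for all $i,k,t$.*

## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.2

Since $\xi I\preceq G_t\preceq\frac c4I$, step 6 gives

$$(R^{-1}+2\xi\beta t)I\preceq P_t\preceq p(1+\beta t)I .$$

This proves the first two claims. For $\xi>0$, it also proves (5) with $C=d\max(R,\frac1{2\xi})$.

Now let $\xi=0$ and $t\ge1$. Then $\lambda_i^t\ge\lambda_i^{t-1}/2$, and $\lambda^{t-1}$ is fixed given the past. The clipped entries are nonnegative, so Lemma A.1 gives $\mathbb E_t(G_t)_{kk}\ge\rho c/8$. We have

$$\sigma_{t+1,k}=\sigma_{t,k}-\frac{2\beta\sigma_{t,k}^2(G_t)_{kk}}{1+2\beta\sigma_{t,k}(G_t)_{kk}},$$

and the denominator is at most $1+cR/(2L)$. Put $a=\rho c/(4+2cR/L)$ and $e_t=\mathbb E\sigma_{t,k}>0$. Jensen's inequality yields $e_{t+1}\le e_t-a\beta e_t^2$, and hence $1/e_{t+1}\ge1/e_t+a\beta$.

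Thus $1/e_t\ge R^{-1}+a\beta(t-1)$ for $t\ge1$. Since $1+\beta t\le(1+L^{-1})(1+\beta(t-1))$, (5) holds with $C=d(1+L^{-1})\max(R,1/a)$. This constant also covers $t=0$. ∎

### B.2 Proof of Theorem 4.3

Write $u_t=\mu_t-\mu^*$, $s_t=\mathrm{tr}\,\Sigma_t$ and $M=H\sqrt{d+2}$. Fix $t$ and put $v_i=\nabla_\mu J_i(\mu_t,\Sigma_t)$, so that $v_i=\mathbb E_t\hat g_i^t$ by (2).

Each $F_i$ is $H$-Lipschitz by (a). Hence (3) gives, for all $i$ at once,

$$\|\hat g_i^t\|_{\Sigma_t}\le w:=\frac HN\sum_{j=1}^N\|z_j\|\,\|\Sigma_t^{1/2}z_j\|,\qquad \mathbb E_tw^2\le M^2s_t. \tag{8}$$

The moment bound follows from Jensen's inequality and $\mathbb E[\|z_j\|^2z_{jk}^2]=d+2$. In particular, $\|g_t\|_{\Sigma_t}\le w$.

*The gap.* The projection fixes $\mu_t$ and is nonexpansive in $\|\cdot\|_{P_t}$. Therefore

$$\|\mu_{t+1}-\mu_t\|\le\sqrt{s_t}\,\|\mu_{t+1}-\mu_t\|_{P_t}\le\beta\sqrt{s_t}\,w .$$

Pass from $(\mu_{t+1},\Sigma_t)$ to $(\mu^*,0)$ through $(\mu_t,\Sigma_t)$ and $(\mu^*,\Sigma_t)$. Applying (a), (b) and (a) to the three differences gives

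$$A_t\le H\beta\sqrt{s_t}\,w+\sum_i\lambda_i^t\langle v_i,u_t\rangle-\frac c2\|u_t\|^2+Hs_t. \tag{9}$$

*The bias.* The weights $\lambda^{t-1}$ are fixed given the past, so they contribute no bias. By (8), $|\langle\hat g_i^t,u_t\rangle|\le w\|u_t\|_{P_t}$, and hence also $|\langle v_i,u_t\rangle|\le(\mathbb E_tw)\|u_t\|_{P_t}$. With Young's inequality in the last step, we obtain

$$\begin{aligned}\mathbb E_t\sum_i\lambda_i^t\langle v_i-\hat g_i^t,u_t\rangle&=\gamma_t\,\mathbb E_t\sum_i\tilde\lambda_i^t\langle v_i-\hat g_i^t,u_t\rangle\\&\le2\gamma_tM\sqrt{s_t}\,\|u_t\|_{P_t}\le\frac c4\|u_t\|^2+\frac{4M^2}c\gamma_t^2\|P_t\|s_t.\end{aligned} \tag{10}$$

*The step.* The projection also fixes $\mu^*$, so

$$\|u_{t+1}\|_{P_t}^2\le\|u_t-\beta\Sigma_tg_t\|_{P_t}^2\le\|u_t\|_{P_t}^2-2\beta\langle g_t,u_t\rangle+\beta^2w^2 .$$

Let $V_t=\|u_t\|_{P_{t-1}}^2/(2\beta)$, with $P_{-1}=P_0$. Since $P_t\preceq P_{t-1}+\frac{c\beta}2I$, it follows that

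$$\langle g_t,u_t\rangle\le V_t-V_{t+1}+\frac c4\|u_t\|^2+\frac\beta2w^2. \tag{11}$$

Take expectations in (9), (10) and (11), and add. The inner products cancel, and so do the terms in $\|u_t\|^2$. Using (8), $H\le M$ and $\|P_t\|\le p(1+\beta t)$, we get

$$\mathbb EA_t\le\mathbb EV_t-\mathbb EV_{t+1}+\Big(H+2\beta M^2+\frac{4pM^2}c\gamma_t^2(1+\beta t)\Big)\mathbb Es_t .$$

Now insert (5), sum over $t$, and use $\sum_{t<T}(1+\beta t)^{-1}\le1+\beta^{-1}\log(1+\beta T)$. This gives

$$\mathcal R_T\le\frac{pD^2}{2\beta T}+C(H+2\beta M^2)\,\frac{\beta+\log(1+\beta T)}{\beta T}+\frac{4CpM^2}{cT}\sum_{t=0}^{T-1}\gamma_t^2. \tag{12}$$

Since $\beta\le1/L$ and $\sum_{t<T}\gamma_t^2\le1+T\gamma^2$, (6) follows. With the comparison value $J_i(\mu^*,\Sigma_t)$, the last term of (9) is absent. The factor $H+2\beta M^2$ in (12) then becomes $2\beta M^2$, which proves the second claim.

The only case in which Theorem 4.2 may not supply (5) is $\xi=0$ with $\gamma>\frac12$. There (a) bounds either version of $A_t$ by $H(D+dR)\le4H(D+dR)\gamma^2$, and both claims hold. ∎

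### B.3 Proof of Corollary 4.4

Let $K$ be the closed ball of radius $D$ about $\mu^*$, and let $b=c/4$. Then Assumption 4.1 holds. Run ASMG and Algorithm 1 with the same samples and the same rule for $\tilde\lambda^t$. By induction on $t$, almost surely neither safeguard acts and the trajectories coincide. Thus (6) holds for ASMG. Since $\gamma^2\le\gamma$, this gives (7) uniformly on every range $0<\beta_0\le\beta\le1/L$.

For uniformity as $\beta\to0$, note that no function on $\mathbb R^d$ is both Lipschitz and strongly convex. Independently, Lemma A.1 contradicts the almost sure bound $\hat G_i^0\preceq\frac c4I$. No instance satisfies the printed hypotheses, so this reading holds vacuously. ∎

### B.4 Proof of Proposition 4.5

The derivatives of $F_i$ of orders one to four are bounded. For $\Sigma\succ0$ and $x\sim\mathcal N(\mu,\Sigma)$, Gaussian integration by parts gives $\nabla_\mu J_i=\mathbb E\nabla F_i(x)$ and $\nabla_\Sigma J_i=\frac12\mathbb E\nabla^2F_i(x)$ (Price, 1958). Applying these identities twice shows that $J_i$ has bounded first and second derivatives. Smoothness and (a) follow, and extend to singular $\Sigma$ by continuity.

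Next, $\nabla^2F_i(x)\succeq(1+\|x-a_i\|^2)^{-3/2}I$. For $\mu\in K_+$, $\Sigma\preceq RI$ and $\|z\|\le1$, the point $\mu+\Sigma^{1/2}z$ stays in a fixed compact set. Taking expectations proves (b) for some $c>0$.

Now let all $a_i=\mu^*$, and take $\mu\in K$ and $y=\Sigma^{1/2}z$ with $\Sigma\preceq RI$. The second difference $F_i(\mu+y)+F_i(\mu-y)-2F_i(\mu)$ is nonnegative by convexity. It is at least $c\|y\|^2$ when $\|z\|\le2$. Since $\mu^*$ minimizes $F_i$, the symmetry of $z$ gives

$$J_i(\mu,\Sigma)-F_i(\mu^*)\ge J_i(\mu,\Sigma)-F_i(\mu)\ge\frac{cq}2\,\mathrm{tr}\,\Sigma,\qquad q=\frac1d\,\mathbb E\big[\|z\|^2\mathbf 1_{\|z\|\le2}\big]>0 .$$

By Theorem 4.2, $\mathrm{tr}\,\Sigma_t\ge d/(p(1+\beta t))$. The claim follows from $\sum_{t<T}(1+\beta t)^{-1}\ge\beta^{-1}\log(1+\beta T)$. ∎

### B.5 Proof of Proposition 4.6

Here $J_i(\mu,\Sigma)=e^{-\Sigma/2}\sin\mu$, which is bounded together with its derivatives for $\Sigma\ge0$. The objectives coincide, so $g_t=\hat g_1^t$ and $\mathbb E_tg_t=e^{-\Sigma_t/2}\cos\mu_t$. Also $|g_t|\le\frac1N\sum_jz_j^2$, which gives $\mathbb E_tg_t^2\le3$.

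Take $T\ge4$. Then $\beta\Sigma_t\le\eta_t:=\beta/(1+8\beta t)\le\frac12$. Taylor's formula for $\cos(\mu_t-\beta\Sigma_tg_t)$ yields

$$\mathbb E_t|\cos\mu_{t+1}|\ge|\mathbb E_t\cos\mu_{t+1}|\ge(1-\eta_t)|\cos\mu_t|-\tfrac32\eta_t^2 .$$

We have $1-\eta_t\ge e^{-2\eta_t}$, $\sum_{t<T}\eta_t\le\beta+\frac18\log(1+8\beta T)$ and $\sum_t\eta_t^2\le\beta^2+\beta/8$. Iterating from $\cos\mu_0=1$ gives, for every $t\le T$,

$$\mathbb E|\cos\mu_t|\ge e^{-2\beta}(1+8\beta T)^{-1/4}-\tfrac32(\beta^2+\beta/8)=\Omega(T^{-1/8}).$$

Since $\Sigma_t\le1$, each summand of $\mathcal S_T$ is at least $e^{-1}(\mathbb E|\cos\mu_t|)^2=\Omega(T^{-1/4})$. ∎

## C Proof of the Technical Lemma

Condition on the past, and write $\phi(Z)$ for the right side of (4) as a function of $Z=(z_1,\dots,z_N)$. Let $E$ be the event that $z_{jk}^2\ge2$ and $\|z_j\|\le2$ for all $j$. Its probability is positive and depends only on $d$ and $N$.

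On $E$, the points $\mu_t\pm y_j$ with $y_j=\Sigma_t^{1/2}z_j$ lie in $K_+$. Condition (b) at $\Sigma=0$ therefore gives

$$F_i(\mu_t+y_j)+F_i(\mu_t-y_j)-2F_i(\mu_t)\ge c\|y_j\|^2\ge2c\,\sigma_{t,k}.$$

Since $z_{jk}^2-1\ge1$ on $E$, it follows that $\phi(Z)+\phi(-Z)\ge c$ there. Thus at least one of the two values is at least $c/2$ on $E$. As $Z$ and $-Z$ have the same distribution, the lemma holds with $\rho=\mathbb P(E)/2$. ∎
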